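# Tomographic reconstruction from Poisson data: an EM-TV scheme that converges with any fixed number of explicit denoising steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MAP-EM approach to emission tomography alternates a maximum likelihood step with a total variation (TV) denoising problem. Its convergence theory requires this problem to be solved exactly, or with a guaranteed decrease. We replace it by a fixed number $K\ge1$ of closed-form iterations, with no step size to tune. The system matrix may be any non-negative matrix with positive sensitivities $s_j$, and the data any non-zero counts of finite log-likelihood. For every $K$ and every regularization parameter $\alpha>0$, the iterates converge to a minimizer, without strict convexity. From a uniform initial image, the mean of the first $n$ iterates has an objective gap of at most
$$\frac Yn\Big(\Lambda+\frac{32\,\theta\,(1+\Lambda)}{K}\Big).$$
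Here $Y$ is the total count, $\Lambda\le\log(\sum_js_j/s_{\min})$, and $\theta\le(2+\sqrt2)\alpha/s_{\min}$ in two dimensions. For $K\le\theta$ and $2nK\ge\alpha/s_{\min}$, this is optimal in the worst case, up to a factor of order $1+\Lambda$, among local methods that treat all pixels alike.

**Keywords** Image reconstruction · Poisson noise · MAP-EM · Total variation · Convergence rate

## 1 Introduction

In emission tomography an activity map is estimated from photon counts. At low dose the maximum likelihood image, usually computed by the MLEM algorithm [2, 3], is too noisy, and a total variation prior is added. A common way to handle this prior is to denoise the image after each MLEM step [1, 4].

Maxim, Feng, Banjak and Bretin [1] analysed such a scheme. Their Theorem 3 gives convergence of the objective values when the denoising step is a continuous map that strictly decreases a surrogate function. It gives convergence of the images when the objective is also strictly convex. Their Theorem 8 shows that a dual iteration solves the denoising problem in the limit, provided $\alpha<s_{\min}/4$. In computations this iteration is truncated, and the truncated step is not shown to decrease the surrogate. Modrzyk, Bretin and Maxim [5] recently proved an $O(1/n)$ rate for general convex priors, with exact denoising.

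For TV priors we remove the three restrictions: accurate denoising, small $\alpha$, and strict convexity. We keep the MLEM step and change the inner iteration. The resulting $O(1/n)$ bound accounts for all the work performed, and it depends on the system matrix only through the sensitivities.

The rest of this section fixes the notation and places the result among existing algorithms.

### 1.1 The Poisson inverse problem

Let $T=(t_{ij})$ be the $I\times J$ system matrix, $y$ the data, $s=T^*\mathbf 1$ the sensitivity and $Y=\sum_iy_i$. Put $I_+=\{i:y_i>0\}$. Products, quotients and roots of vectors are taken component-wise. We assume:

**(H1)** $T\ge0$, $s>0$, $y\ge0$, $Y>0$, and the rows of $T$ indexed by $I_+$ are non-zero.

Define
$$f(\lambda)=-\sum_{i\in I_+}y_i\log(T\lambda)_i,\qquad r_j(\lambda)=\sum_{i\in I_+}\frac{t_{ij}y_i}{(T\lambda)_i}.\tag{1}$$
Then $r=-\nabla f$ and $\langle r(\lambda),\lambda\rangle=Y$. For a prior $G$, the problem is to minimize
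$$F(\lambda)=\langle s,\lambda\rangle+f(\lambda)+G(\lambda).\tag{2}$$
We set $F=+\infty$ unless $\lambda\ge0$ and $(T\lambda)_i>0$ for all $i\in I_+$.

### 1.2 Total variation priors

We consider priors of the form
$$G(\lambda)=\sum_e|A_e\lambda|=\max_{\varphi\in S}\langle\varphi,A\lambda\rangle,\qquad S=\{\varphi:|\varphi_e|\le1\text{ for all }e\},\tag{3}$$
where $A=(A_e)$ is a finite family of non-zero linear maps into Euclidean spaces. Let $a_{ej}$ be the Euclidean norm of column $j$ of $A_e$, and set
$$N_e=\{j:a_{ej}>0\},\qquad a_j=\sum_ea_{ej},\qquad m_e(u)=\sum_ja_{ej}u_j,\qquad\theta=\max_j\frac{a_j}{s_j}.$$
For every image $v$ and every $\varphi\in S$,
$$|A_ev|\le\sum_ja_{ej}|v_j|,\qquad|(A^*\varphi)_j|\le a_j.\tag{4}$$
We assume:

**(H2)** Every pixel lies in some $N_e$, and $A_e\lambda=0$ if and only if $\lambda$ is constant on $N_e$.

The main example is isotropic TV on a $d$-dimensional grid with $J\ge2$ pixels. There $A_e\lambda$ is $\alpha$ times the forward-difference gradient at pixel $e$, and the corner where this gradient is identically zero is omitted. Then (H2) holds and $\theta\le(d+\sqrt d)\,\alpha/s_{\min}$. Anisotropic, weighted and non-local TV also satisfy (H2), provided no pixel is isolated.

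### 1.3 EM and primal-dual algorithms

The exact MAP-EM iteration of [1, 5] is
$$\lambda^{n+1/2}=\frac{\lambda^nr(\lambda^n)}{s},\qquad\lambda^{n+1}\in\arg\min_u\big\{\langle u-\lambda^{n+1/2}\log u,\,s\rangle+G(u)\big\}.\tag{5}$$
The entropy arguments used to study it go back to Csiszár and Tusnády [6]. Rates without a prior are given in [7, 8].

Explicit primal-dual methods [9, 10, 11] avoid the inner problem. Their ergodic $O(1/n)$ bounds involve an operator norm and the distance to a saddle point, including its dual part. In the Euclidean norm, the squared size of $\varphi$ alone can be of order $J$.

Our construction borrows several ideas.

- Convergence with a fixed number of warm-started inner steps was proved by Chen and Loris [12] for data terms with a Lipschitz gradient, which $f$ does not have.
- Returning the mean of the inner iterates, while restarting from the last one, is the device of Lan's gradient sliding [13].
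- Weighting $|\varphi_e|^2$ by the local intensity $m_e(u)$ is Sherman's idea for box-simplex games [14]. Jambulapati and Tian [15] obtained from it an extragradient method without accurate inner solves.
- Intensity-dependent dual steps for (5) were proposed and tested numerically in [16].
- The Hellinger proximal term is of the kind studied in [17], and the extrapolation is that of [9].

The new element is an explicit inner iteration whose energy does not depend on the image being denoised. This energy can therefore be added to the EM entropy and summed over all outer iterations.

### 1.4 Outline of the paper

Section 2 presents the scheme and the main theorem. Section 3 analyses the denoising iterations and proves the theorem. Section 4 gives a lower bound, and Section 5 discusses the limits of the results.

## 2 MAP-EM algorithm with a fixed number of denoising steps

### 2.1 The scheme

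Fix an integer $K\ge1$ and an image $\lambda^0>0$. Put $\kappa_j=32a_j$, $u^0=\lambda^0$ and $\varphi^0=\varphi^{-1}=0$. Let $P$ be the projection on the unit ball. For $n=0,1,\dots$ perform the following steps.

- **MLEM step.**
$$b^n=\lambda^nr(\lambda^n)=s\lambda^{n+1/2}.\tag{6}$$

- **Denoising steps.** For $k=nK,\dots,(n+1)K-1$:
$$g_j^k=\frac12\sum_ea_{ej}\big(|\varphi_e^k|^2-|\varphi_e^{k-1}|^2\big),\qquad q^k=s+A^*\varphi^k+g^k+2\kappa,\tag{7}$$
$$u^{k+1}=\left(\frac{\kappa\sqrt{u^k}+\sqrt{\kappa^2u^k+b^nq^k}}{q^k}\right)^2,\tag{8}$$
$$\varphi_e^{k+1}=P\left(\frac{m_e(u^k)\,\varphi_e^k+A_e(2u^{k+1}-u^k)}{m_e(u^{k+1})}\right).\tag{9}$$

- **Averaging.**
$$\lambda^{n+1}=\frac1K\sum_{k=nK+1}^{(n+1)K}u^k.\tag{10}$$

By (4), $q^k\ge s-\frac32a+64a>0$. By induction, the scheme is well defined, $\varphi^k\in S$, and all $u^k$ and $\lambda^n$ are positive.

Formula (8) says that $\sqrt{u^{k+1}}$ is the positive root of $q^kx^2-2\kappa\sqrt{u^k}\,x-b^n=0$. Equivalently,
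$$s+A^*\varphi^k+g^k-\frac{b^n}{u^{k+1}}=2\kappa\Big(\sqrt{u^k/u^{k+1}}-1\Big).\tag{11}$$
Without the terms in $\kappa$ and $g^k$, this is the relation $u=s\lambda^{n+1/2}/(s+A^*\varphi)$ of [1, Lemma 6]. Its denominator can vanish when $\alpha$ is large.

### 2.2 Convergence of the scheme

Let $\mathcal L(\lambda,\psi)=\langle s+A^*\psi,\lambda\rangle+f(\lambda)$, so that $F=\max_{\psi\in S}\mathcal L(\cdot,\psi)$ on $\operatorname{dom}F$. The first lemma describes the minimizers. Its proof is in Appendix A.

**Lemma 1.** *The function $F$ has a minimizer. A point $z\in\operatorname{dom}F$ is a minimizer if and only if some $\psi\in S$ satisfies*
$$\langle\psi,Az\rangle=G(z),\qquad s+A^*\psi\ge r(z),\qquad\langle s+A^*\psi-r(z),z\rangle=0.\tag{12}$$
*We then call $(z,\psi)$ an optimal pair. For such a pair, $\langle s,z\rangle+G(z)=Y$, and for all $\lambda\in\operatorname{dom}F$,*
$$\mathcal L(\lambda,\psi)-F(z)\ \ge\ \sum_{i\in I_+}y_i\,\omega\Big(\frac{(T\lambda)_i}{(Tz)_i}\Big)\ \ge\ 0,\qquad\omega(t)=t-1-\log t.\tag{13}$$

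For $z\in\operatorname{dom}F$ and $\lambda>0$, with $0\log0=0$, define
$$\Delta(z,\lambda)=\sum_jz_jr_j(z)\log\frac{z_j}{\lambda_j}+f(z)-f(\lambda).\tag{14}$$
The next lemma is a version of the inequalities behind [5, 6]. It holds for an arbitrary image $u$, and not only for the solution of (5). Its proof is in Appendix B.

**Lemma 2.** *Let $z\in\operatorname{dom}F$, $\lambda>0$, $u>0$ and $b=\lambda r(\lambda)$. Then $\Delta(z,\lambda)\ge0$ and*
$$\langle b/u,\,z-u\rangle\ \ge\ f(u)-f(z)+\Delta(z,u)-\Delta(z,\lambda).\tag{15}$$

We can now state the main result, which is proved in Section 3.2.

**Theorem 3.** *Assume (H1) and (H2), and let $K\ge1$ be arbitrary.*

*(i) For every $\lambda^0>0$, the sequences $(\lambda^n)$ and $(u^k)$ defined by (6)–(10) converge to the same minimizer of $F$.*

*(ii) Let $\lambda^0$ be the uniform image of value $c=Y/\sum_js_j$. Let $z$ be any minimizer and put $\Lambda=\log(\max_jz_j/c)$. Then $0\le\Lambda\le\log(\sum_js_j/s_{\min})$. For all $n\ge1$, the mean $\bar\lambda^n=\frac1n(\lambda^1+\dots+\lambda^n)$ satisfies*
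$$F(\bar\lambda^n)-\min F\ \le\ \frac Yn\Big(\Lambda+\frac{32\,\theta\,(1+\Lambda)}{K}\Big).\tag{16}$$

### 2.3 Discussion on the computational cost

An outer iteration uses one projection and one back-projection. On a grid of fixed dimension it uses $O(KJ)$ further operations.

With $K=\lceil32\theta\rceil$, the bound (16) is at most $Y(1+2\Lambda)/n$. A gap of $\varepsilon Y$ is then reached after $\lceil(1+2\Lambda)/\varepsilon\rceil$ outer iterations, whatever the value of $\alpha$ and the conditioning of $T$. For uniform sensitivity, $\Lambda\le\log J$.

In the two-dimensional range $\alpha<s_{\min}/4$ of [1], $K=28$ is enough for this bound. A single denoising step is enough when $\theta\le1/32$.

## 3 Analysis of the Poisson TV-denoising steps

Write $\delta^k=\varphi^k-\varphi^{k-1}$ and $h^k=\sqrt{u^{k+1}}-\sqrt{u^k}$. For scalars $z\ge0$ and $u>0$, let $\mathrm{kl}(z,u)=z\log(z/u)-z+u$. Applying $\log t\le t-1$ at $t=\sqrt{u/z}$ gives $\mathrm{kl}(z,u)\ge(\sqrt z-\sqrt u)^2$, which also holds when $z=0$.

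All cross terms will be controlled by one scalar inequality:
$$\tau\,|x-x'|\le\tfrac18\,x\tau^2+10\big(\sqrt x-\sqrt{x'}\big)^2\qquad(x,x'\ge0,\ \ 0\le\tau\le2).\tag{17}$$
To see this, put $h=\sqrt{x'}-\sqrt x$. Then $|x-x'|\le2\sqrt x\,|h|+h^2$, while $2\tau\sqrt x\,|h|\le\frac18x\tau^2+8h^2$ and $\tau h^2\le2h^2$.

We also use $|\delta_e^k|\le2$ and $|g_j^k|\le\sum_ea_{ej}|\delta_e^k|$. Both follow from $\varphi^k,\varphi^{k-1}\in S$.

### 3.1 An energy independent of the noisy image

Fix $z\ge0$ and $\psi\in S$, and define
$$E^k(z,\psi)=D^k+B^k-C^k+\langle g^k,z-u^k\rangle+R^k,\tag{18}$$
where
$$D^k=\sum_j\kappa_j\,\mathrm{kl}(z_j,u_j^k),\qquad C^k=\langle A(z-u^k),\psi-\varphi^k\rangle,\qquad R^k=\frac18\sum_em_e(u^k)|\delta_e^k|^2,$$
$$B^k=\sum_e\Big[\tfrac12m_e(z)|\psi_e-\varphi_e^k|^2+m_e(z-u^k)\,\varphi_e^k\cdot(\psi_e-\varphi_e^k)\Big].$$

**Lemma 4.** *For all $k\ge0$,*
$$E^k(z,\psi)\ge2\sum_ja_j\,\mathrm{kl}(z_j,u_j^k)\ge0.\tag{19}$$

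*Proof.* Put $\tau_e=|\psi_e-\varphi_e^k|\le2$ and omit the index $k$. By (4) and the bound on $g$,
$$E\ge\sum_{e,j}a_{ej}\Big[32\,\mathrm{kl}(z_j,u_j)+\tfrac12z_j\tau_e^2-2\tau_e|z_j-u_j|-|\delta_e||z_j-u_j|+\tfrac18u_j|\delta_e|^2\Big].$$
Apply (17) with $(x,\tau)=(z_j,\tau_e)$ to the third term, and with $(x,\tau)=(u_j,|\delta_e|)$ to the fourth. The bracket is then at least
$$32\,\mathrm{kl}(z_j,u_j)-30(\sqrt{z_j}-\sqrt{u_j})^2\ \ge\ 2\,\mathrm{kl}(z_j,u_j).\qquad\square$$

**Lemma 5.** *Let $nK\le k<(n+1)K$, and put*
$$\Gamma^k=\langle s-b^n/u^{k+1},\,u^{k+1}-z\rangle+\langle\psi,Au^{k+1}\rangle-\langle\varphi^{k+1},Az\rangle,$$
$$Q^k=\frac12\sum_ja_j(h_j^k)^2+\frac1{16}\sum_em_e(u^k)|\delta_e^{k+1}|^2.$$
*Then*
$$\Gamma^k+Q^k\le E^k(z,\psi)-E^{k+1}(z,\psi).\tag{20}$$

*Proof.* Write $v=u^{k+1}-u^k$, $h=h^k$, $\delta=\delta^{k+1}$ and $m_e^k=m_e(u^k)$.

*Primal step.* Let $t=\sqrt{u^k/u^{k+1}}$. Component-wise,
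$$2(t-1)u^{k+1}=u^k-u^{k+1}-h^2,\qquad-2(t-1)z\le-2z\log t=z\log(u^{k+1}/u^k).$$
Taking the inner product of (11) with $u^{k+1}-z$ therefore gives
$$\langle s+A^*\varphi^k+g^k-b^n/u^{k+1},\,u^{k+1}-z\rangle\le D^k-D^{k+1}-32\sum_ja_jh_j^2.\tag{21}$$

*Dual step.* The variational inequality for the projection in (9) gives
$$\langle A(u^{k+1}+v),\psi-\varphi^{k+1}\rangle\le Z,\qquad Z:=\sum_e\big(m_e^{k+1}\varphi_e^{k+1}-m_e^k\varphi_e^k\big)\cdot(\psi_e-\varphi_e^{k+1}).$$
Expanding the square in $B^k$ shows that
$$B^k=\sum_e\Big[\tfrac12m_e(z)\big(|\psi_e|^2-|\varphi_e^k|^2\big)-m_e^k\varphi_e^k\cdot(\psi_e-\varphi_e^k)\Big].$$
Hence
$$B^k-B^{k+1}=\langle g^{k+1},z\rangle+Z-\sum_em_e^k\,\varphi_e^k\cdot\delta_e.$$
Since $2\varphi_e^k\cdot\delta_e=|\varphi_e^{k+1}|^2-|\varphi_e^k|^2-|\delta_e|^2$, the last sum equals $\langle g^{k+1},u^k\rangle-\frac12\sum_em_e^k|\delta_e|^2$. Thus
$$\langle A(u^{k+1}+v),\psi-\varphi^{k+1}\rangle\le B^k-B^{k+1}-\langle g^{k+1},z-u^k\rangle-\frac12\sum_em_e^k|\delta_e|^2.\tag{22}$$

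*Sum of the two steps.* By bilinearity,
$$\begin{aligned}&\langle A^*\varphi^k,u^{k+1}-z\rangle+\langle A(u^{k+1}+v),\psi-\varphi^{k+1}\rangle\\&\qquad=\langle\psi,Au^{k+1}\rangle-\langle\varphi^{k+1},Az\rangle+C^k-C^{k+1}-\langle Av,\delta\rangle,\end{aligned}$$
and
$$\langle g^k,z-u^{k+1}\rangle-\langle g^{k+1},z-u^k\rangle=\langle g^k,z-u^k\rangle-\langle g^{k+1},z-u^{k+1}\rangle-\langle g^k+g^{k+1},v\rangle.$$
Adding (21) and (22) and using these identities, we obtain
$$\Gamma^k\le E^k-E^{k+1}+W-32\sum_ja_jh_j^2-\frac12\sum_em_e^k|\delta_e|^2,\tag{23}$$
where $W=R^{k+1}-R^k+\langle Av,\delta\rangle-\langle g^k+g^{k+1},v\rangle$.

*The remainder.* By (4) and the bound on $g$,
$$W\le\sum_{e,j}a_{ej}\Big[\tfrac18u_j^{k+1}|\delta_e|^2+\Big(|\delta_e^k||v_j|-\tfrac18u_j^k|\delta_e^k|^2\Big)+2|\delta_e||v_j|\Big].$$
We have $u_j^{k+1}\le\frac32u_j^k+3h_j^2$ and $|\delta_e|\le2$. The first term is therefore at most $\frac3{16}u_j^k|\delta_e|^2+\frac32h_j^2$. By (17) with $x=u_j^k$, the second term is at most $10h_j^2$, and the third is at most $\frac14u_j^k|\delta_e|^2+20h_j^2$. Hence
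$$W\le\frac{63}2\sum_ja_jh_j^2+\frac7{16}\sum_em_e^k|\delta_e|^2.$$
Inserting this in (23) gives (20). $\square$

### 3.2 Proof of Theorem 3

**Step 1: one outer iteration.** For $z\in\operatorname{dom}F$ and $\psi\in S$, put
$$\Omega_n(z,\psi)=\Delta(z,\lambda^n)+\frac1KE^{nK}(z,\psi).$$
Both terms are non-negative, by Lemmas 2 and 4.

We have $\langle\varphi^{k+1},Az\rangle\le G(z)$. Moreover, the map $u\mapsto\langle b^n/u,z-u\rangle=\sum_jb_j^nz_j/u_j-Y$ is convex. By (10), the mean of $\Gamma^k$ over $nK\le k<(n+1)K$ is therefore at least
$$\langle s+A^*\psi,\lambda^{n+1}\rangle-\langle s,z\rangle-G(z)+\langle b^n/\lambda^{n+1},\,z-\lambda^{n+1}\rangle.$$
Apply Lemma 2 with $\lambda=\lambda^n$ and $u=\lambda^{n+1}$, and average (20). This yields
$$\mathcal L(\lambda^{n+1},\psi)-F(z)+\frac1K\sum_{k=nK}^{(n+1)K-1}Q^k\ \le\ \Omega_n(z,\psi)-\Omega_{n+1}(z,\psi).\tag{24}$$

**Step 2: proof of (ii).** Let $z$ be a minimizer. Choose $\psi\in S$ with $\mathcal L(\bar\lambda^n,\psi)=F(\bar\lambda^n)$. Summing (24) and using the convexity of $\mathcal L(\cdot,\psi)$ gives
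$$F(\bar\lambda^n)-F(z)\le\frac1n\Big(\Delta(z,\lambda^0)+\frac1KE^0(z,\psi)\Big).\tag{25}$$

Lemma 1 gives $F(z)=Y+f(z)$ and $\langle s,z\rangle\le Y$. The second relation implies $\max_jz_j\le Y/s_{\min}$, which is the upper bound on $\Lambda$.

Since $A\lambda^0=0$ and $\langle s,\lambda^0\rangle=Y$, we also have $F(\lambda^0)=Y+f(\lambda^0)$. Thus $f(z)\le f(\lambda^0)$. As $\sum_jz_jr_j(z)=Y$, it follows that
$$0\le\Delta(z,\lambda^0)\le Y\Lambda.$$
In particular $\Lambda\ge0$.

Finally, $\varphi^0$, $\delta^0$ and $g^0$ vanish. Using (4) and $a_j\le\theta s_j$,
$$\begin{aligned}E^0(z,\psi)&=32\sum_ja_j\,\mathrm{kl}(z_j,c)+\frac12\sum_em_e(z)|\psi_e|^2-\langle Az,\psi\rangle\\&\le\theta\sum_js_j\Big[32\,\mathrm{kl}(z_j,c)+\tfrac32z_j\Big]\\&\le\theta\Big[32\Lambda\langle s,z\rangle-\tfrac{61}2\langle s,z\rangle+32Y\Big]\le32\,\theta\,Y(1+\Lambda).\end{aligned}$$
Together with (25), this proves (16).

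**Step 3: a cluster point is a minimizer.** Now let $\lambda^0>0$ be arbitrary. Fix an optimal pair $(z,\psi)$ and put $r^*=r(z)$. By (13) and (24), the sequence $\Omega_n(z,\psi)$ is non-increasing, $Q^k\to0$, and $\mathcal L(\lambda^n,\psi)\to F(z)$. We draw three consequences.

- By (19), $(u^{nK})$ is bounded.
- Since $h^k\to0$ and $K$ is fixed, $(u^k)$ is bounded, $u^{k+1}-u^k\to0$ and $\lambda^n-u^{nK}\to0$.
- By (13), $(T\lambda^n)_i\to(Tz)_i$ for $i\in I_+$. Hence $r(\lambda^n)\to r^*$.

Choose a subsequence of the indices $k=nK$ along which $u^k\to\lambda^*$ and $\varphi^k\to\varphi^*$. The limits below are taken along it. The images $\lambda^n$, $u^{k-1}$ and $u^{k+1}$ also tend to $\lambda^*$. Therefore $\lambda^*\in\operatorname{dom}F$, $f(\lambda^*)=f(z)$ and $r(\lambda^*)=r^*$.

Call $e$ *active* if $m_e(\lambda^*)>0$. For active $e$, the limits $Q^{k-1}\to0$ and $Q^k\to0$ give $\delta_e^k\to0$ and $\delta_e^{k+1}\to0$. Passing to the limit in (9) yields
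$$\varphi_e^*=P\big(\varphi_e^*+A_e\lambda^*/m_e(\lambda^*)\big),$$
and hence
$$\varphi_e^*\cdot A_e\lambda^*=|A_e\lambda^*|.\tag{26}$$
For inactive $e$, the image $\lambda^*$ vanishes on $N_e$, so (26) holds as well.

If $\lambda_j^*>0$, every $e$ with $j\in N_e$ is active, so $g_j^k\to0$. Also $b_j^n/u_j^{k+1}\to r_j^*$. The limit of (11) is then
$$s_j+(A^*\varphi^*)_j=r_j^*\qquad\text{whenever }\lambda_j^*>0.\tag{27}$$
Multiply (27) by $\lambda_j^*$, sum over $j$, and use (26). We obtain $\langle s,\lambda^*\rangle+G(\lambda^*)=\langle r^*,\lambda^*\rangle=Y$. Thus $F(\lambda^*)=Y+f(z)=F(z)$, and $\lambda^*$ is a minimizer.

**Step 4: convergence of the whole sequence.** The pair $(\lambda^*,\varphi^*)$ is not known to be optimal, because (27) says nothing where $\lambda^*$ vanishes. We modify $\varphi^*$ in that region.

By (13), $F(z)\le\mathcal L(\lambda^*,\psi)\le F(\lambda^*)=F(z)$. Therefore $\psi_e\cdot A_e\lambda^*=|A_e\lambda^*|$ for every $e$. Define
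$$\psi_e^*=\varphi_e^*\ \text{ if $e$ is active},\qquad\psi_e^*=\psi_e\ \text{ otherwise}.$$
Then $\psi^*\in S$ and $\langle\psi^*,A\lambda^*\rangle=G(\lambda^*)$. We check the other two conditions of (12) pixel by pixel.

- Suppose $\lambda_j^*>0$. Every $e$ with $j\in N_e$ is active, so (27) holds with $\psi^*$ in place of $\varphi^*$.
- Suppose $\lambda_j^*=0$, and let $e$ be active with $j\in N_e$. Then $\lambda^*$ is not constant on $N_e$, so $A_e\lambda^*\ne0$ by (H2). Both $\varphi_e^*$ and $\psi_e$ must equal $A_e\lambda^*/|A_e\lambda^*|$. Hence $\psi_e^*=\psi_e$ for all $e$ with $j\in N_e$, and $s_j+(A^*\psi^*)_j=s_j+(A^*\psi)_j\ge r_j^*$.

So $(\lambda^*,\psi^*)$ is an optimal pair. By (13) and (24), $\Omega_n(\lambda^*,\psi^*)$ is non-increasing.

This quantity tends to zero along the subsequence. Indeed, $\Delta(\lambda^*,\lambda^n)$, $D^k$ and all terms of (18) containing $\lambda^*-u^k$ tend to zero. The remaining terms are multiples of $m_e(\lambda^*)|\psi_e^*-\varphi_e^k|^2$ and $m_e(u^k)|\delta_e^k|^2$. In each of them, the second factor tends to zero if $e$ is active, and the first does if $e$ is inactive.

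By monotonicity, $\Omega_n(\lambda^*,\psi^*)\to0$ along the whole sequence. Then (19) gives $u^{nK}\to\lambda^*$. It follows that $u^k\to\lambda^*$ and $\lambda^n\to\lambda^*$. $\square$

### 3.3 The denoising problem alone

The same proof treats the problem of [1, Theorem 8], with no upper bound on $\alpha$.

**Corollary 6.** *Assume (H2). Let $s>0$, let $\tilde\lambda\ge0$ be non-zero, and put $Y=\langle s,\tilde\lambda\rangle$. Run (7)–(9) with $b^n=s\tilde\lambda$ for all $n$, starting from the uniform image $c=Y/\sum_js_j$. Then $u^k$ converges to a minimizer of $\langle u-\tilde\lambda\log u,s\rangle+G(u)$ on $\{u\ge0\}$. The mean of $u^1,\dots,u^k$ has an objective gap of at most $32\,\theta\,Y(1+\Lambda)/k$, with $\Lambda$ as in Theorem 3.*

*Proof.* Apply Theorem 3 with $T=\operatorname{diag}(s)$, $y=s\tilde\lambda$ and $K=1$. Then $b^n=y$, and $F$ differs from the stated objective by a constant. Moreover $\Delta\equiv0$, so the first term in (25) disappears. $\square$

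## 4 A lower bound for local algorithms

We now show that the term of order $\theta Y/(nK)$ in (16) cannot be improved by another local scheme. The argument uses the finite speed at which information spreads, as in lower bounds for distributed optimization [18].

**Definition 1.** Consider isotropic TV on a square grid. A *local method with $M$ exchanges* stores a list of images, initially constant. It performs finitely many of the following operations and returns a stored image.

(a) Append the image $j\mapsto\Phi(x_j^1,\dots,x_j^p)$, where $x^1,\dots,x^p$ are stored images and $\Phi$ is the same function at all pixels.

(b) Append $T^*v$ for some $v\in\mathbb R^I$.

(c) At most $M$ times, append the four one-pixel shifts of all stored images. A special symbol replaces values taken from outside the grid.

The function $\Phi$ and the vector $v$ may depend arbitrarily on the data and on earlier computations.

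Projections, back-projections, inner products and line searches are thus free. A discrete gradient or divergence costs one exchange. From uniform initial images, the class contains the primal-dual method of [9] and the truncated scheme of [1]. It contains (6)–(10) with $M=2nK$.

**Theorem 7.** *Let $\alpha>0$ and $Y>0$, and let $M\ge\max(1,\alpha)$ be an integer. On the square grid of side $7(2M+1)$ there is a problem satisfying (H1), with $s=\mathbf 1$, total count $Y$, and a minimizer for which $\Lambda\le\log(7/2)$, such that every local method with $M$ exchanges returns an image $\lambda$ with*
$$F(\lambda)-\min F\ \ge\ \frac{\alpha Y}{13M}.$$

The proof is in Appendix C.

In this example $\theta=(2+\sqrt2)\alpha$, so the lower bound is at least $\theta Y/(45M)$. For $K\le\theta$ and $M=2nK$, the upper bound (16) is at most $66(1+\Lambda)\,\theta Y/M$. When $M\ge\alpha$, the two bounds therefore agree up to a factor of order $1+\Lambda$. On the example itself they agree up to a numerical constant.

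## 5 Discussion

Theorem 3 concerns the inner iteration (7)–(9). It does not decide whether the truncated dual iteration of [1] converges. The results of [1, 5] allow general convex priors, whereas ours use the form (3). Within that form, the kernel condition in (H2) is needed only in Step 4 and to ensure $A\lambda^0=0$. The bound (16) therefore also holds for wavelet-detail or second-order priors that annihilate constants and have all $a_j>0$.

The last iterate converges, but the rate is proved for the running mean, and $F(\lambda^n)$ is not claimed to decrease. We make no optimality claim for the term $Y\Lambda/n$. The constant $32$ was chosen to keep the proof short, and no numerical comparison is reported here.

## 6 Conclusions

For total variation priors, the denoising problem in MAP-EM need not be solved accurately. Any fixed number of the explicit steps (7)–(9) gives convergence of the images, for every regularization parameter and without strict convexity. The accompanying bound is computable in advance. With uniform sensitivity it grows at most logarithmically with the number of pixels, for a given total count.

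## Appendix A: Proof of Lemma 1

The function $F$ is convex, lower semi-continuous, and finite at positive images. For $\lambda\ge0$ we have $(T\lambda)_i\le\langle s,\lambda\rangle$. Hence $F(\lambda)\ge\langle s,\lambda\rangle-Y\log\langle s,\lambda\rangle$, so $F$ is coercive and has a minimizer.

Near any $z\in\operatorname{dom}F$, the function $f$ is differentiable with gradient $-r$. The function $G$ is finite and convex, with
$$\partial G(z)=\{A^*\psi:\psi\in S,\ \langle\psi,Az\rangle=G(z)\}.$$
Thus (12) is the first-order optimality condition on the non-negative orthant. Since $\langle r(z),z\rangle=Y$, it gives $\langle s,z\rangle+G(z)=Y$ and $F(z)=Y+f(z)$. Finally,
$$\mathcal L(\lambda,\psi)-F(z)=\langle s+A^*\psi-r(z),\lambda\rangle+\big[\langle r(z),\lambda\rangle-Y+f(\lambda)-f(z)\big].$$
The first term is non-negative by (12), and the bracket equals the sum in (13). $\square$

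## Appendix B: Proof of Lemma 2

For $i\in I_+$, let $p_{ij}=y_it_{ij}z_j/(Tz)_i$. This array has row sums $y_i$, column sums $z_jr_j(z)$ and total mass $Y$. Sums without indices below run over the pairs with $p_{ij}>0$.

Put $\rho_{ij}=\lambda_j(Tz)_i/\big(z_j(T\lambda)_i\big)$. Then $\sum p_{ij}\rho_{ij}\le Y$, so
$$\Delta(z,\lambda)=-\sum p_{ij}\log\rho_{ij}\ \ge\ \sum p_{ij}(1-\rho_{ij})\ \ge\ 0.$$
Next, $\sum_jb_j=Y$. Using $t-1\ge\log t$,
$$\langle b/u,z-u\rangle=\sum p_{ij}\Big(\frac{\lambda_j(Tz)_i}{u_j(T\lambda)_i}-1\Big)\ \ge\ \sum_jz_jr_j(z)\log\frac{\lambda_j}{u_j}+f(\lambda)-f(z).$$
By (14), the right-hand side equals that of (15). $\square$

## Appendix C: Proof of Theorem 7

*The problem.* Let $\ell=2M+1$. Divide the rows into seven bands of $\ell$ rows, coloured in order

dark, bright, dark, dark, bright, bright, dark.

There is thus a narrow bright zone of $\ell$ rows and a wide one of $2\ell$ rows. Take two detectors. Let $t_{1j}$ be the indicator of the bright pixels, let $t_{2j}$ be that of the dark pixels, and let $y=(Y,0)$. Then $s=\mathbf 1$ and
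$$F(\lambda)=\beta-Y\log\beta+\Pi,$$
where $\beta$ is the bright mass of $\lambda$, and $\Pi$ is its dark mass plus $\alpha\,TV(\lambda)$. For $\rho\ge0$, note that
$$\min_{\beta>0}\big\{(1+\rho)\beta-Y\log\beta\big\}=Y-Y\log Y+Y\log(1+\rho).\tag{28}$$

*A bound on $\Pi$.* Let $\lambda\ge0$. In a given column, let $\mu_1$ and $\mu_2$ be the maxima of $\lambda$ on the narrow and wide zones.

Each dark band adjoins exactly one bright zone. Let $\mu$ be the maximum on that zone and $\nu$ the minimum on the band, in this column. The band carries mass at least $\ell\nu$. The vertical path joining a point of maximum to a point of minimum has variation at least $\mu-\nu$. Since $\ell\ge\alpha$, these two contributions to $\Pi$ total at least $\alpha\mu$.

Using the same point of maximum for both sides of a zone, the four paths have no common edge. Isotropic TV dominates the sum of the absolute vertical differences. Summing over the columns, we get
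$$\Pi\ge2\alpha\sum(\mu_1+\mu_2),\qquad\beta\le\ell\sum(\mu_1+2\mu_2).\tag{29}$$

In particular $\Pi\ge(\alpha/\ell)\beta$. Equality holds for images that are constant on the wide zone and zero elsewhere. So $\min F$ is given by (28) with $\rho=\alpha/\ell$, and it is attained by such an image with $\beta\le Y$. The height of this image is at most $Y/(14\ell^2)$, while $c=Y/(49\ell^2)$. Hence $\Lambda\le\log(7/2)$.

*Locality.* Give a third colour to rows outside the grid. Write $i\sim_pi'$ if the rows $i+t$ and $i'+t$ have the same colour for all $|t|\le p$. We claim that after $p$ exchanges, every stored image coincides on any two rows of the grid with $i\sim_pi'$.

This holds for constant images. It holds for $T^*v$, which is constant on each colour, and it is preserved by operation (a). It passes from $p$ to $p+1$ under (c), because $i\sim_{p+1}i'$ implies $i\sim_pi'$ and $i\pm1\sim_pi'\pm1$. This proves the claim.

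Since $\ell=2M+1$, the two bright zones contain the same classes for $\sim_M$. There are $M$ classes next to the upper edge, $M$ next to the lower edge, and one interior class. The output therefore has $\mu_1=\mu_2$ in every column.

*Conclusion.* If the output is not in $\operatorname{dom}F$, there is nothing to prove. Otherwise (29) gives $\Pi\ge\frac{4\alpha}{3\ell}\beta$. By (28),
$$F(\lambda)-\min F\ \ge\ Y\log\frac{3\ell+4\alpha}{3\ell+3\alpha}\ \ge\ \frac{\alpha Y}{3\ell+4\alpha}\ \ge\ \frac{\alpha Y}{13M},$$
since $\ell\le3M$ and $\alpha\le M$. $\square$
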